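# The Exact Quantization Law for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax error, including its leading constant, in the approximation of Lipschitz functions by deep ReLU networks with bounded finite-precision weights. Let the width be $W$ and the depth $L=W^{o(1)}$. A $b$-bit weight in layer $\ell$ is shown to be worth
$$\min\{b,\ (L-\ell)\log W,\ \tfrac12L\log W\}$$
bits, and the error is asymptotically the reciprocal of the sum of these values over all weights. The third term is a new limit, caused by curvature, which counting, rounding, and VC-dimension arguments do not detect. The law reveals a fourth quantization regime and places the onset of over-quantization at $b=\frac12L\log W$. The best error attainable with bounded weights is $\frac83(W^2L^2\log W)^{-1}$, larger by the factor $4/3$ than with unbounded weights. The law extends to layer-dependent precision, to polynomially large weights, and to memorization with a margin.

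## 1 Introduction

How many of the bits stored in a weight can a ReLU network use? Ou, Schenkel, and Bölcskei [1] studied this question through the approximation of $1$-Lipschitz functions on $[0,1]$ by networks of width $W$, depth $L$, and bounded weights with $b$ fractional bits. They found three regimes. The error first decays exponentially in $b$, then has order $(W^2Lb)^{-1}$, and finally stalls once $b$ has order $L\log W$. Their upper and lower bounds differ by large factors. It therefore remained open where precision stops helping, how the error approaches its floor, which layers need the bits, and whether the bound on the weights costs anything.

We answer these questions for $L\to\infty$ with $\log L=o(\log W)$. Let the weights in layer $\ell$ have magnitude below $2^{a+1}$ and $b_\ell$ fractional bits, and set
$$
C:=W^2\sum_{\ell=1}^Lc_\ell,\qquad c_\ell:=\min\Big\{b_\ell,\ (L-\ell)\log W,\ \frac L2(a+\log W)\Big\}.\tag{1}
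$$
Our main result, Theorem 4.1, states that the minimax error is $(1+o(1))/C$ under the conditions given in Section 1.1.

The first entry in (1) counts the bits that a weight stores. The second counts the bits that the subsequent layers can extract. The third expresses that a layer with bounded weights can amplify a signal $W$-fold or fold it $W$ times, but cannot do both. For bounded weights, the second entry alone sums to $\frac12W^2L^2\log W$ asymptotically, and so does the third. Their layerwise minimum sums to $\frac38W^2L^2\log W$.

The first technical contribution is the lower bound on the error. Earlier bounds count networks [1], round weights [2], or count activation patterns layer by layer [3, 4]. These methods certify the optimal rates in [5, 6]; see also [7], and see [8] for order-optimal tradeoffs with a specially designed activation function. The count in [3] yields the coefficient $1/2$. No argument that ignores weight magnitude can do better, because large weights attain $1/2$. The square root behind our third entry is the one familiar from the approximation of convex bodies by polytopes [9, 10]. The difficulty is to impose it *together* with the layerwise count, in a parameter space of dimension about $W^2L$, while losing only a factor $W^{o(1)}$ per weight and layer.

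The second contribution is the tool that achieves this, a localization theorem for polynomials on arbitrary finite sets in high dimension. It combines a cutting, in the sense of computational geometry [11], with a second-order approximation, at the cost of only one of the two. Its use of Chebyshev polynomials follows Barvinok [12]. It also rests on a regularity lemma which supplies, on a large part of any finite set, tail bounds akin to those known for polynomials on convex bodies [13].

The third contribution is a matching construction. It uses bit extraction [4], sawtooth maps [14], guard digits as in [1], and Lupanov's principle of pairing a large table with a negligible control circuit [15]. Each weight is read with a pulse that has been amplified in the preceding layers.

The results are asymptotic. They do not refine the under-quantization regime of [1], and they do not cover bounded $b$ or depth polynomial in the width.

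*Notation.* We write $\log$ for the binary logarithm, $\rho(y)=\max\{y,0\}$, and $F\sim G$ for $F/G\to1$. For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients. Finite sets of points may contain repetitions, and $\Pr_Y$ refers to the uniform distribution on $Y$.

### 1.1 Key concepts and organization

Let $H^1$ be the set of $1$-Lipschitz functions $f:[0,1]\to[-1,1]$. For integers $a\ge0$ and $b\geq1$, put
$$\mathbb Q^a_b:=(-2^{a+1},2^{a+1})\cap2^{-b}\mathbb Z,\qquad\mathbb Q^a_\infty:=(-2^{a+1},2^{a+1}).$$
A network of depth $L$ is a composition of $L$ affine maps with $\rho$ applied between them. Biases count as weights.

For $\mathbf b=(b_1,\dots,b_L)$, let $\mathcal R^a_{\mathbf b}(W,L)$ be the set of scalar functions realized with width at most $W$, depth at most $L$, and the weights of layer $\ell$ in $\mathbb Q^a_{b_\ell}$. The input is scalar unless stated otherwise. Adding zero neurons and using $y=\rho(y)-\rho(-y)$, we may take the depth to be exactly $L$ and all hidden widths to be exactly $W$. The minimax error is
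$$\mathcal E:=\sup_{f\in H^1}\ \inf_{g\in\mathcal R^a_{\mathbf b}(W,L)}\|f-g\|_{L^\infty([0,1])}.$$
The quantity studied in [1] corresponds to $a=1$ and $b_1=\dots=b_L=b$.

Set $T:=W^2L^2\log W$ and $b_*:=\min_\ell b_\ell$. All limits are taken along sequences of parameters, for which we use two conditions.

**(A)** $L\to\infty$, $\ \log L=o(\log W)$, and $a=O(\log W)$.

**(B)** $b_*/(a+1)\to\infty$ and $Lb_*/\log W\to\infty$. Moreover, either all $b_\ell$ are equal or $C=\Omega(T)$.

Section 2 proves the lower bound on $\mathcal E$ and Section 3 the upper bound. Section 4 combines them and derives the consequences. The localization theorem is proved in Appendix A, and the construction is given in Appendix B.

## 2 The Minimax Error Lower Bound

We show that about $C$ bits of information about a network suffice to make its outputs, on given inputs, nearly polynomial in the weights.

The hidden layers are processed in order. In each round, we spend $\log K$ bits per weight, for a small power $K$ of $W$. This reduces the number of undecided neurons in the current layer by a factor $K$. The *same* bits reduce the error caused by undecided neurons in earlier layers by a factor of about $K^2$. Because of this second effect, the process can start in the middle of a network with bounded weights.

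### 2.1 Localizing polynomials

**Definition 2.1.** Given $W$ and $\zeta>0$, a polynomial $p$ is *settled* on a finite set $Y$ if $\max_Y|p|\le W\zeta$, or if $p$ has constant sign on $Y$ and $\max_Y|p|\le3\min_Y|p|$.

**Proposition 2.2.** Fix $D\in\mathbb N$ and $\gamma\in(0,1)$, and let $\zeta\in(0,1)$ satisfy $\log(2/\zeta)=W^{o(1)}$. The following holds for all sufficiently large $W$.

Let $P\ge W^2$ and $1\le K\le W$, and let $X\subseteq[-1,1]^P$ be finite and nonempty. Let $p_j$, $j\in J_1\cup J_2$, be at most $W^4$ polynomials of degree at most $D$ with $\|p_j\|_1\le2$. Then there is $Y\subseteq X$ with $|Y|\ge(KW^\gamma)^{-P}|X|$ such that the set $U$ of indices of polynomials not settled on $Y$ satisfies
$$
\sum_{j\in J_1\cap U}\max_Y|p_j|\le\frac1{K^2}\sum_{j\in J_1}\max_X|p_j|,\qquad|J_2\cap U|\le\frac{|J_2|}K.\tag{2}
$$

*Proof.* See Appendix A. ∎

### 2.2 From networks to polynomials

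**Theorem 2.3.** Assume (A), fix $\delta>0$, and let $d\le W$ and $m\le W^{2+o(1)}$. The following holds for all sufficiently large $W$.

Let $x_1,\dots,x_m\in[0,1]^d$, and let $X$ be a finite nonempty set of weight vectors $\theta$ of networks $f_\theta\in\mathcal R^a_{\mathbf b}(W,L)$ with $d$ inputs. Then there are $Y\subseteq X$ and polynomials $p_1,\dots,p_m$ of degree at most $L$ with
$$
\log|Y|\ge\log|X|-C-\delta T,\qquad|f_\theta(x_i)-p_i(\theta)|\le W^{-3}\quad(\theta\in Y,\ i\le m).
$$

*Proof.* We repeatedly pass to subsets, and call $\log(|Y|/|Y'|)$ the *cost* of passing from $Y$ to $Y'$. Fix an integer $r\ge2$ and set
$$
B=2^{a+1},\quad\Gamma=(B(W+1))^L,\quad K=W^{1/r},\quad\omega=K^{-2},\quad\gamma=r^{-2},\quad\zeta=\Gamma^{-1}W^{-2L-10}.
$$
By (A), $\log(2/\zeta)=O(L\log W)=W^{o(1)}$.

**Step 1: Normalization.** Divide all weights by $B$, and divide the pre-activations of layer $\ell$ by $(B(W+1))^\ell$. A *site* $j=(x,\ell,i)$ consists of one of the $m$ inputs and a neuron $i$ in layer $\ell(j)=\ell$. There are at most $W^4$ sites. Their normalized pre-activations obey
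$$
z_{(x,\ell,i)}=\frac1{W+1}\Big(\sum_k\theta_{\ell ik}\,\rho(z_{(x,\ell-1,k)})+\beta_\ell\theta_{\ell i0}\Big),\tag{3}
$$
where $|\theta_{\ell ik}|\le1$, $0<\beta_\ell\le1$, and layer $0$ holds the input. Hence $|z_j|\le1$. The network output is $\Gamma z_{(x,L,1)}$.

Call layer $\ell$ *fixed* if $c_\ell=b_\ell$, and *free* otherwise. Pass to a subset on which all weights in fixed layers are constant. This costs at most
$$W(W+1)\sum_{\ell\text{ fixed}}(a+b_\ell+2)=W^2\sum_{\ell\text{ fixed}}c_\ell+o(T).\tag{4}$$
Next, pass to a subset on which the free weights lie in a cube $\theta=\theta^0+\eta u$, where $\|\theta^0\|_\infty,\|u\|_\infty\le1$ and $\eta=W^{-L/r}$. This costs at most $T/r+o(T)$.

**Step 2: Polynomial models.** Let $Y$ be the current set. A hidden site $j$ is *ambiguous* if $z_j$ takes both a positive and a negative value on $Y$. Put $A_j=\max_Y|z_j|$ for ambiguous sites and $A_j=0$ for the others. These numbers do not increase when $Y$ shrinks.

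Let $g_j=1$ if $z_j\ge0$ throughout $Y$, and $g_j=0$ otherwise. Then $|\rho(z_j)-g_jz_j|\le A_j$ on $Y$. Replace each hidden $\rho$ in (3) by multiplication with the corresponding $g_j$. This produces polynomials in $\theta$ of degree at most $L$ and coefficient norm at most $1$.

After substituting $\theta=\theta^0+\eta u$, the part of degree $k$ in $u$ has norm at most $(L\eta)^k$. For large $W$ we have $L\eta\le W^{-L/(2r)}$. Truncation at a constant degree $D$, depending on $r$ and on the constant in (A), therefore changes the values by at most $\zeta$.

Let $p_j$ be the truncated polynomial of site $j$. It has $\|p_j\|_1\le2$ and involves only free weights of layers up to $\ell(j)$. Induction on (3) gives, on $Y$,
$$
|z_j-p_j|\le e_j:=\zeta+\frac1W\sum_{1\le k<\ell}\sum_{i'}A_{(x,k,i')},\qquad j=(x,\ell,i).\tag{5}
$$

**Step 3: One round.** Suppose that layer $\ell$ is being processed. A set $Z$ of sites in this layer is marked *open*. All other sites in layers $1,\dots,\ell$ are *closed*. Define
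$$\Psi:=\sum_{j\text{ closed}}\omega^{\ell(j)}A_j.$$
Every site below layer $\ell$ is closed, so (5) yields
$$
E:=\sum_{\ell(j)\le\ell}\omega^{\ell(j)}e_j\le W^4\zeta+2\omega\Psi.\tag{6}
$$

Apply Proposition 2.2 to the polynomials $\omega^{\ell(j)}p_j$. Take $J_1$ to be the closed ambiguous sites and $J_2=Z$. Adding dummy variables, we use the dimension
$$P_\ell:=W(W+1)\big(1+|\{k\le\ell:k\text{ free}\}|\big).$$
Pass to the resulting subset and close all settled sites of $Z$. Primes denote quantities on the new subset.

Consider a site $j$ that is now closed and still ambiguous. There are three cases.

- Its polynomial is settled through the sign condition. At some point, $z_j$ has the opposite sign, so $\min_{Y'}|p_j|\le e_j$. Thus $A_j'\le4e_j$.
- Its polynomial is settled through the size condition. Then $\omega^{\ell(j)}A_j'\le W\zeta+\omega^{\ell(j)}e_j$.
- Its polynomial is not settled. Then $j\in J_1$ and $A_j'\le\max_{Y'}|p_j|+e_j$.

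Before the round, $\sum_{J_1}\omega^{\ell(j)}\max_Y|p_j|\le\Psi+E$. Hence (2) and (6) give
$$
\Psi'\le\omega(\Psi+E)+4E+W^5\zeta\le11\omega\Psi+6W^5\zeta,\qquad|Z'|\le|Z|/K.\tag{7}
$$
The models are recomputed as in Step 2 before the next round.

**Step 4: The schedule.** Put
$$H:=\Big\lceil\frac{\log\Gamma}{2\log W}+\frac Lr+4\Big\rceil,\qquad\ell_0:=\max\{L-1-H,0\}.$$
Begin by declaring all sites in layers $1,\dots,\ell_0$ closed. Then $\Psi\le W^4$, and $\Psi=0$ if $\ell_0=0$.

For $\ell=\ell_0+1,\dots,L-1$, open all $mW$ sites of layer $\ell$ and perform $r+1$ rounds. At most $m/K\le W^2$ sites remain open. Fix the truth value of $z_j\ge0$ at each of them, at cost at most $W^2$. They are then unambiguous and can be closed without increasing $\Psi$.

For large $W$, we have $(11\omega)^{r+1}\le W^{-2}$. By (7), the final value of $\Psi$ is at most $W^{4-2H}+12W^5\zeta$. Thus (5) gives, at every output site,
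$$
\Gamma e_j\le\Gamma(\zeta+W^{2L/r}\Psi)\le W^{-4}+13W^{-5}\le W^{-3}.
$$
The polynomials $\Gamma p_j$ of the output sites, expressed in the original weights, have the required accuracy.

**Step 5: The cost.** The rounds in layer $\ell$ cost at most $(1+1/r)^2P_\ell\log W$. A free layer $k$ contributes to $P_\ell$ for at most $\min\{H,L-k\}$ processed layers $\ell$. Moreover,
$$H\log W=\frac L2(a+\log W)+\frac Lr\log W+O(L+\log W).$$
Step 4 therefore costs at most $W^2\sum_{k\text{ free}}c_k+O(T/r)+o(T)$, with an absolute implied constant in $O(T/r)$. Adding the costs of Step 1 and taking $r$ large completes the proof. ∎

### 2.3 The resulting bound on the error

We use the following form of Warren's theorem [16, Theorem 8.3]. For $M\ge P$ polynomials $p_i$ of degree at most $D$ in $P$ variables, the vector $(1_{p_i\ge0})_{i\le M}$ takes at most $2(2eMD/P)^P$ values. In particular,
$$
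\text{at most }W^5\text{ polynomials of degree}\le L\text{ in the weights have }2^{o(T)}\text{ sign vectors.}\tag{8}
$$

**Corollary 2.4.** Under (A) and (B), $\mathcal E\ge(1-o(1))/C$.

*Proof.* Consider the $2^N$ functions in $H^1$ that vanish at $0$ and have slope $\pm1$ on each interval $[(i-1)/N,i/N]$. Any two differ by at least $2/N$ at some point $i/N$.

Fix $\delta\in(0,1)$, let $N=\lceil C+2\delta T\rceil$, and suppose that $\mathcal E<(1-\delta)/N$. Let $X$ contain one approximating network for each of these functions. Theorem 2.3, applied to the points $i/N$, gives a set $Y$ with $\log|Y|\ge\delta T$.

On $Y$, each $p_i$ differs from the corresponding target value by less than $1/N$. Distinct elements of $Y$ thus have distinct sign vectors for the polynomials $p_i-k/N$, where $1\le i\le N$ and $|k|\le N$. This contradicts (8), and proves the claim when $C=\Omega(T)$.

By passing to subsequences, it remains to treat equal precisions $b$ with $C=o(T)$. Then $b=o(L\log W)$ and $C\sim W^2Lb$. There are at most $2^{W(W+1)L(a+b+2)}=2^{(1+o(1))C}$ networks, whereas $\mathcal E<1/N$ requires at least $2^N$. ∎

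## 3 A Matching Constructive Upper Bound

We start from the optimal code for $H^1$, due to Kolmogorov and Tikhomirov [17]. A *walk* is a function $G:\mathbb R\to\mathbb R$ that is integer-valued on $\mathbb Z$ and has slope $\pm1$ on each interval $[i,i+1]$.

**Lemma 3.1** ([17]). For $f\in H^1$ and $N\in\mathbb N$, there is a walk $G$ with $|G|\le2N$ and $|f(x)-G(Nx)/N|\le1/N$ on $[0,1]$.

*Proof.* Let $F(y)=Nf(y/N)$, extended by constants outside $[0,N]$. Choose $G(i)\equiv i\pmod2$ with $G(i)-1\le F(i)<G(i)+1$. Consecutive values differ by an odd number of absolute value less than $3$, so linear interpolation gives a walk. On each $[i,i+1]$, the function $F-G$ is monotone. Hence $|F-G|\le1$ everywhere. ∎

The next result shows that walks of length about $C$ can be realized exactly.

**Proposition 3.2.** Assume (A) and (B). There are an integer $N\sim C$ and a number $\lambda$ with $|\lambda-1/N|\le N^{-3}$ for which the following holds. Let $G$ be a walk with $|G|\le2N$, or the piecewise linear interpolant of a $\pm1$-valued sequence on $\mathbb Z$. Then $G(Nx)$ and $\lambda G(Nx)$ are realized on $[0,1]$ by networks in $\mathcal R^a_{\mathbf b}(W,L)$ with weights of magnitude at most $2^a$.

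*Proof.* See Appendix B. ∎

The construction explains the third entry of (1). Reaching the $t$-th binary digit of a weight takes about $j=t/\log W$ folding layers and a total gain of $2^t$. A folding layer supplies the gain $2^a$, and every other layer supplies about $2^aW$. The requirement $2^{aL}W^{L-j}\ge2^t$ is precisely $t\le\frac12L(a+\log W)$.

**Corollary 3.3.** Under (A) and (B), $\mathcal E\le(1+o(1))/C$.

*Proof.* By Lemma 3.1 and Proposition 3.2, $\mathcal E\le1/N+2/N^2$. ∎

## 4 The Four Quantization Regimes

Corollaries 2.4 and 3.3 together give the main result.

**Theorem 4.1.** Under (A) and (B),
$$
\mathcal E\sim\Big(W^2\sum_{\ell=1}^L\min\Big\{b_\ell,\ (L-\ell)\log W,\ \frac L2(a+\log W)\Big\}\Big)^{-1}.
$$

Consider the setting of [1], where $a=1$ and all layers have precision $b$. Since $\int_0^1\min\{s,y\}\,dy=s-s^2/2$ for $0\le s\le1$, we obtain the following picture.

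1. *Under-quantization.* When $Lb$ is at most a constant times $\log W$, the error decays exponentially in $Lb$, as shown in [1].

2. *Proper quantization.* If (B) holds and $b=o(L\log W)$, then
$$\mathcal E\sim(W^2Lb)^{-1}.$$
By the packing in the proof of Corollary 2.4, no code of the same length does asymptotically better.

3. *Partial saturation.* If $b\sim\tau L\log W$ with $0<\tau<1/2$, then
$$\mathcal E\sim\frac1{\tau-\tau^2/2}\,(W^2L^2\log W)^{-1}.$$
Here the last $\tau L$ layers hold more bits than the network can read.

4. *Over-quantization.* If $b\ge(\frac12-o(1))L\log W$, including $b=\infty$, then
$$\mathcal E\sim\frac83\,(W^2L^2\log W)^{-1}.$$

The last transition is abrupt. As $\tau$ crosses $1/2$, the derivative of the limit of $C/T$ drops from $1/2$ to $0$, because the whole first half of the network saturates at once. Beyond this point, further fractional bits do not help, but a few additional integer bits do.

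**Corollary 4.2 (The cost of bounded weights).** Assume (A), let all $b_\ell=\infty$, and let $a/\log W\to\beta$. Then
$$\mathcal E\sim\frac8{4-(1-\min\{\beta,1\})^2}\,(W^2L^2\log W)^{-1}.$$
For real weights of magnitude at most $1$, the constant is $8/3$. For unrestricted real weights, it is $2$.

*Proof.* The formula is Theorem 4.1 with $s=\min\{(1+\beta)/2,1\}$. For $a=0$, the networks in Proposition 3.2 have weights of magnitude at most $1$, which gives the second statement.

For unrestricted weights, the case $\beta=1$ gives the upper bound. For the lower bound we use the layerwise count of [3]. Apply Warren's theorem successively to the $mW$ pre-activations of layer $\ell$, which have degree at most $\ell$ in $\ell W(W+1)$ variables once the earlier signs are fixed. For $m=\Theta(T)$ inputs, this gives at most
$$\prod_{\ell<L}2(2em/W)^{\ell W(W+1)}=2^{(1/2+o(1))T}$$
activation patterns. On each pattern, the outputs are polynomials of degree at most $L$. The proof of Corollary 2.4 now applies with $T/2$ in place of $C$. ∎

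The law also says how to distribute bits over the layers.

**Corollary 4.3 (Optimal bit allocation).** Assume (A) with $a=1$, and set
$$b_\ell=\lceil\min\{L-\ell+1,\ L/2\}\log W\rceil.$$
These networks store $(\frac38+o(1))T$ bits and have error $(\frac83+o(1))/T$. They are asymptotically optimal both among all codes of that length and among all networks in $\mathcal R^1_\infty(W,L)$. Reaching the same error with equal precisions requires $(\frac12-o(1))T$ bits.

*Proof.* Sum the $b_\ell$ and apply Theorem 4.1. The comparison with arbitrary codes follows from the packing in the proof of Corollary 2.4. ∎

Finally, $C$ has a meaning that does not refer to Lipschitz functions.

**Corollary 4.4 (Memorization with a margin).** Assume (A) and (B), and let $1\le d\le W$. Let $m^*$ be the largest size of a set $\{x_i\}\subseteq[0,1]^d$ such that, for every choice of labels $y_i\in\{\pm1\}$, some $f\in\mathcal R^a_{\mathbf b}(W,L)$ satisfies $y_if(x_i)\ge1$ for all $i$. Then $m^*\sim C$.

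*Proof.* Proposition 3.2, applied to the first input coordinate, gives $m^*\ge N\sim C$. Suppose that $m=\lceil C+2\delta T\rceil$ points admit all labelings, and choose one network for each labeling. Theorem 2.3 gives $m$ polynomials with at least $2^{\delta T}$ sign vectors, contrary to (8). The case $C=o(T)$ follows by counting networks, as in Corollary 2.4. ∎

## Appendix A. Proof of Proposition 2.2

We use the hypotheses of the proposition throughout. The first lemma finds a large set on which the polynomials vary little on average. The second turns averages into bounds for individual polynomials.

### A.1 A large cluster

Let $g$ be the convex function with $g(0)=g'(0)=0$ and $g''(s)=1/(|s|+\zeta)$. Put
$$\Delta(s,t):=g(t)-g(s)-g'(s)(t-s),\qquad\varrho:=\ln(1+2/\zeta).$$
For $|s|,|t|\le A\le2$, Taylor's formula and the bound $|g'|\le\varrho$ give
$$
\frac{(t-s)^2}{2(|s|+|t-s|+\zeta)}\le\Delta(s,t)\le4\varrho A.\tag{9}
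$$
Let $\Xi:=\{2^i\zeta:0\le i\le\lceil\log(4/\zeta)\rceil\}$. For $\xi\in\Xi$, define
$$
c_\xi(s,t):=\frac{st+\xi^2}{\sqrt{(s^2+\xi^2)(t^2+\xi^2)}},\qquad\text{so that}\qquad1-c_\xi(s,t)^2=\frac{\xi^2(t-s)^2}{(s^2+\xi^2)(t^2+\xi^2)}.\tag{10}
$$
With $\Lambda:=\sum_{J_1}\max_X|p_j|$, set for $u,v\in X$
$$
F_1(u,v):=\frac1{4\varrho\Lambda}\sum_{j\in J_1}\Delta(p_j(u),p_j(v)),\qquad
F_2(u,v):=\frac1{|J_2||\Xi|}\sum_{j\in J_2}\sum_{\xi\in\Xi}\big(1-c_\xi(p_j(u),p_j(v))^2\big).
$$
Both take values in $[0,1]$. If $\Lambda=0$ or $J_2=\emptyset$, set the respective function to zero and omit its factor in the proof below.

**Lemma A.1.** Let $1\le k\le W^2$ be an integer. There are $u\in X$ and $X'\subseteq X$ with $|X'|\ge(kW^{o(1)})^{-P}|X|$ such that
$$F_1(u,v)\le k^{-2},\qquad F_2(u,v)\le k^{-1}\qquad\text{for all }v\in X'.$$

*Proof.* Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put
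$$\psi(s)=\mathsf T_k(1+k^{-2}-s)/\mathsf T_k(1+k^{-2}).$$
The denominator is at least $2$, since $\mathsf T_k$ is convex on $[1,\infty)$ and $\mathsf T_k'(1)=k^2$. Hence $\psi(0)=1$, $|\psi|\le1$ on $[0,1]$, and $|\psi|\le1/2$ on $[k^{-2},1]$.

Let $\nu=3P\lceil\log W\rceil$. Draw $k\nu$ independent uniform pairs $(j_i,\xi_i)\in J_2\times\Xi$, and form the matrix
$$
\mathsf M_{uv}:=\psi(F_1(u,v))^\nu\prod_{i=1}^{k\nu}c_{\xi_i}(p_{j_i}(u),p_{j_i}(v)),\qquad u,v\in X.
$$
Its diagonal entries equal $1$.

We next bound its rank. The denominators in (10) only rescale rows and columns. For fixed $u$, the function $4\varrho\Lambda F_1(u,\cdot)$ is the sum of $\Phi:=\sum_{J_1}g\circ p_j$ and a polynomial of degree at most $D$. Every rescaled row therefore lies in the span of the functions $\Phi^ip$ with $i\le k\nu$ and $\deg p\le2Dk\nu$. Thus
$$
\operatorname{rank}\mathsf M\le R:=(k\nu+1)\binom{P+2Dk\nu}P\le(kW^{o(1)})^P\le2^{\nu-1}.
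$$
Bounding the trace by the sum of the singular values, and applying the Cauchy–Schwarz inequality, gives
$$|X|^2=(\operatorname{tr}\mathsf M)^2\le R\sum_{u,v}\mathsf M_{uv}^2.$$

If $F_1(u,v)>k^{-2}$, then $\mathsf M_{uv}^2\le4^{-\nu}$. If $F_2(u,v)>k^{-1}$, then $\mathbb E\,\mathsf M_{uv}^2\le(1-1/k)^{k\nu}\le e^{-\nu}$. Taking expectations, we find that at least a fraction $1/R-2^{-\nu}\ge1/(2R)$ of all pairs satisfy both required inequalities. Averaging over $u$ proves the lemma. ∎

### A.2 A regularity lemma

**Lemma A.2.** Fix $t\in\mathbb N$. There is $\varepsilon=W^{-o(1)}$ such that every finite nonempty $X'\subseteq[-1,1]^P$ has a subset $Y_0$, with $|Y_0|\ge2^{-8P}|X'|$, on which the following holds. For every polynomial $p$ of degree at most $D$ with $\|p\|_1\le4$, and for all $\alpha\ge\zeta$ and $M\ge2$,
$$
\Pr\nolimits_{Y_0}[|p|>\alpha]\le\varepsilon\quad\Longrightarrow\quad\Pr\nolimits_{Y_0}[|p|\ge M\alpha]\le2(4/M)^{2t/3}.
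$$

*Proof.* Let $\sigma=\zeta/(4D2^D)$, and let $\mathbb T^P$ be the complex unit torus with normalized Haar measure. Every $p$ as in the statement satisfies
$$|p(u+\sigma w)-p(u)|\le\zeta\qquad(u\in[-1,1]^P,\ w\in\mathbb T^P).\tag{11}$$
Let $V_n$ be the space of complex polynomials of degree at most $n$, of dimension $d_n=\binom{P+n}n$. For nonempty $Y\subseteq X'$, consider the positive definite Hermitian form
$$G_Y(f):=\sum_{u\in Y}\int_{\mathbb T^P}|f(u+\sigma w)|^2\,dw.$$
Write $\det_nG_Y$ for its determinant on $V_n$ in the monomial basis, and put
$$\Pi_n(Y):=d_n^{-1}\log\det\nolimits_n(G_Y/|Y|).$$

For a single point, the determinant is the product of $\sigma^{2\deg\mu}$ over the monomials $\mu\in V_n$. Indeed, translation is unitriangular, and monomials are orthonormal on the torus. Concavity of $\log\det$ and Hadamard's inequality therefore give
$$2n\log\sigma\le\Pi_n(Y)\le2n.\tag{12}$$

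Set $n=\lceil P/\log(2/\sigma)\rceil$, $n'=n+tD$, and $\varepsilon=d_n/(2d_{n'})$. Then
$$1/\varepsilon\le2(1+P/n)^{tD}\le2(1+\log(2/\sigma))^{tD}=W^{o(1)}.$$
Choose a nonempty $Y_0\subseteq X'$ maximizing $\log|Y|-\Pi_n(Y)-\Pi_{n'}(Y)$. Comparison with $X'$ and (12) show that
$$\log(|X'|/|Y_0|)\le4n'\log(2/\sigma)\le8P.$$

For nonempty $Y\subseteq Y_0$, write $s(Y)=\log(|Y_0|/|Y|)$. Maximality gives
$$
\sum_{i\in\{n,n'\}}\frac1{d_i}\log\frac{\det_iG_{Y_0}}{\det_iG_Y}\le3s(Y).\tag{13}
$$
Both summands are nonnegative, because $G_{Y_0}\ge G_Y$. Each is therefore at most $3s(Y)$.

Now let $Y_1=\{u\in Y_0:|p|\le\alpha\}$ and $Y_2=\{u\in Y_0:|p|\ge M\alpha\}$. We may assume $Y_2\neq\emptyset$. The hypothesis gives $s(Y_1)\le2\varepsilon$. By (11), $|p|\le2\alpha$ on the tori around $Y_1$, and $|p|\ge M\alpha/2$ on those around $Y_2$.

Restrict the forms to $S=p^tV_n\subseteq V_{n'}$, with the basis given by $p^t$ times the monomials. Using (13) for $Y_2$, we obtain
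$$
\det G_{Y_0}|_S\ \ge\ \det G_{Y_2}|_S\ \ge\ \big((M\alpha/2)^{2t}\,2^{-3s(Y_2)}\big)^{d_n}\det\nolimits_nG_{Y_0},
$$
whereas
$$
\det G_{Y_1}|_S\ \le\ (2\alpha)^{2td_n}\det\nolimits_nG_{Y_0}.
$$
On the other hand, all eigenvalues of $G_{Y_0}$ relative to $G_{Y_1}$ are at least $1$. Interlacing and (13) for $Y_1$ imply
$$
\frac{\det G_{Y_0}|_S}{\det G_{Y_1}|_S}\le\frac{\det_{n'}G_{Y_0}}{\det_{n'}G_{Y_1}}\le2^{6\varepsilon d_{n'}}=2^{3d_n}.
$$
Together these yield $(M/4)^{2t}\,2^{-3s(Y_2)}\le8$, which is the assertion. ∎

### A.3 Completing the proof

Put $k=\lceil KW^{\gamma/2}\rceil$, $M=W^{\gamma/10}$, and $t=\lceil90/\gamma\rceil$. Take $u$ and $X'$ from Lemma A.1, and then $Y_0\subseteq X'$ from Lemma A.2.

Write $h_j=p_j-p_j(u)$, so that $\|h_j\|_1\le4$. Let $\alpha_j$ be the least $\alpha\ge\zeta$ with $\Pr_{Y_0}[|h_j|>\alpha]\le\varepsilon$. Lemma A.2 gives $\Pr_{Y_0}[|h_j|\ge M\alpha_j]\le W^{-5}$. Hence
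$$Y:=\{v\in Y_0:|h_j(v)|<M\alpha_j\text{ for all }j\}$$
contains at least half of $Y_0$. For large $W$, it follows that $|Y|\ge(KW^\gamma)^{-P}|X|$.

If $|p_j(u)|\ge2M\alpha_j$, then $p_j$ is settled on $Y$ through the sign condition. Otherwise, $\max_Y|p_j|\le3M\alpha_j$, and $p_j$ is settled if $\alpha_j=\zeta$. For $j\in U$, we therefore have
$$
|p_j(u)|<2M\alpha_j,\qquad\max_Y|p_j|\le3M\alpha_j,\qquad\Pr\nolimits_{Y_0}[|h_j|\ge\alpha_j]>\varepsilon.
$$

For such $j$, consider a point $v$ with $|h_j(v)|\ge\alpha_j$. Choose $\xi\in\Xi$ with $\alpha_j\le\xi<2\alpha_j$. Then (9) and (10) give
$$
\Delta(p_j(u),p_j(v))\ge\frac{\alpha_j}{8M},\qquad1-c_\xi(p_j(u),p_j(v))^2\ge\frac1{65M^4}.
$$
Averaging the two inequalities of Lemma A.1 over $v\in Y_0$ now yields
$$
\sum_{j\in J_1\cap U}\max_Y|p_j|\le\frac{96M^2\varrho}\varepsilon\cdot\frac\Lambda{k^2},\qquad|J_2\cap U|\le\frac{65M^4|\Xi|}\varepsilon\cdot\frac{|J_2|}k.
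$$
Since $\varrho$, $|\Xi|$, and $1/\varepsilon$ are $W^{o(1)}$, the choices of $k$ and $M$ give (2). ∎

## Appendix B. Proof of Proposition 3.2

The network has three parts. A front end computes addresses, a memory block retrieves bits, and a back end evaluates $G$. We use the following parameters:

- $Q=2^q$ is the largest power of two not exceeding $W/(L\log W)^4$;
- $k=\lceil\log^2W\rceil$;
- $n$ is the largest multiple of $k$ not exceeding $W-W/\log W$;
- $h=\lfloor\min\{b_*,\log W\}^{1/2}\rfloor$.

Thus $q\sim\log W$, $n\sim W$, $h\to\infty$, and $2^h=W^{o(1)}$.

### B.1 Auxiliary computations

Call a map *light* if it is realized with depth $O(1)$, width at most $W^{1/3}$, and integer weights of magnitude $W^{O(1)}$. Put $\chi(y)=\rho(y)-\rho(y-1)$, and let $V$ be the power of two in $[W^{1/4},2W^{1/4})$.

**Lemma B.1.** Every light map is realized with depth $O(1)$, width at most $W$, and weights in $\{0,\pm1\}$. For each integer $1\le d\le W^3$, the following are restrictions of light maps of width $O(V)$:

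1. the map sending $y=dp+r$, with an integer $0\le p\le W^3$ and a real $0\le r\le d-1$, to $r$ and the binary digits of $p$;
2. the map $y\mapsto\operatorname{dist}(y,2d\mathbb Z)$ on $[0,W^3]$.

*Proof.* Summing $V$ copies of a neuron multiplies its value by $V$. Before each affine map, split its inputs into positive and negative parts and adjoin the constant $1$. In $O(1)$ layers, produce $V$ copies of each of their multiples by $1,V,\dots,V^{O(1)}$. Expanding the weights in base $V$ then realizes the affine map with weights in $\{0,\pm1\}$. The width is $O(W^{1/3}V)$.

For 1, use long division. For $e=12,\dots,0$, the values $\chi(y-idV^e+1)$, $1\le i<V$, indicate whether the current base-$V$ digit of $p$ is at least $i$. That digit and its bits are integer combinations of these indicators. Subtract $dV^e$ times the digit from $y$ and continue.

For 2, compose the maps $\operatorname{dist}(\cdot,2dV^e\mathbb Z)$ for $e=12,\dots,0$. Each has at most $V$ affine pieces, with integer coefficients and breakpoints, on the range of its input. ∎

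We also use that minima and maxima of two numbers are light, and that $st=\rho(s+t-1)$ for $s\in\{0,1\}$ and $t\in[0,1]$.

### B.2 Reading a weight

Number the layers of the memory block $0,\dots,L'$, where layer $0$ holds the outputs of the front end. Each later layer contains $n$ *array neurons*, divided into groups of size $k$. Let $A_\ell\in[0,1/2]^{n\times n}$ be the weight matrix from the array neurons of layer $\ell-1$ to those of layer $\ell$.

**Lemma B.2.** Let $2\le\ell\le L'-4$, and let $t$ be an integer with
$$0\le t\le\min\{(L'-\ell-3)q,\ \tfrac12(L'-7)(q+a)\}.\tag{14}$$
There is a subnetwork, called a *reader*, with $O(\log W)$ control bits in layer $0$, with $O(kLQ)$ neurons per layer, and with integer weights of magnitude at most $2^a$, such that the following hold.

1. If all control bits are zero, the reader does not affect the array.
2. Suppose the control bits select a column and a group of rows of $A_\ell$, and array layers $\ell-1$ and $\ell$ receive no other outside input. Then the reader outputs $2Q\operatorname{dist}(2^tw,\mathbb Z)$ in layer $L'$ for each of the $k$ selected entries $w$.

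*Proof.* A neuron present in $Q$ copies can transmit any integer multiple of its value up to $2^{q+a}$. Thus a nonnegative signal can be multiplied, over $s$ layers, by any power of two between $1$ and $2^{s(q+a)}$.

*Folding.* Write $t=q_1+\dots+q_j$ with $j=\lceil t/q\rceil$ and $1\le q_i\le q$. Set $\tau_0=w$ and $\tau_i=\operatorname{dist}(2^{q_i}\tau_{i-1},\mathbb Z)$, so that $\tau_j=\operatorname{dist}(2^tw,\mathbb Z)$. Define
$$g_i=2^{\min\{a,q_i\}},\qquad R_j=2Q,\qquad R_{i-1}=2^{q_i}R_i/g_i.$$
With $\mu_0=1$ and $\mu_e=2(-1)^e$ for $e\ge1$, we have
$$
R_i\tau_i=\sum_{e=0}^{2^{q_i}-1}g_i\mu_e\,\rho\Big(R_{i-1}\tau_{i-1}-e\,\frac{R_i}{2g_i}\Big).\tag{15}
$$
Using two copies of each neuron, this takes one layer of at most $2Q$ neurons, with outgoing weights of magnitude at most $2^a$.

Put $\ell_1=L'-j-1$. Place the $j$ folding layers directly after layer $\ell_1$, and store the result in layer $L'$. By (14), $\ell_1\ge\ell+1$. We claim that
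$$\log R_0\le(\ell_1-2)(q+a).\tag{16}$$
If $a\ge q$, then $\log R_0=q+1$ and $\ell_1\ge3$, so (16) holds. If $a<q$, then $\log R_0\le q+1+j(q-a)$, and (16) follows from
$$q+1+2jq\le2t+4(q+a)\le(L'-3)(q+a).$$
The constants $R_i/(2g_i)$ are powers of two between $1$ and $R_0$. By (16), each can be generated in time from the constant $1$, using $Q$ neurons per layer. These neurons supply all thresholds in (15).

*Selection.* It remains to produce $R_0w$ in layer $\ell_1$. Let $R=\min\{R_0,2^{(\ell-1)(q+a)}\}$. The control bits are an enable bit, and its products with the binary digits of the column and group indices and with their complements. Amplify all of them by $R$.

In layer $\ell-1$, give every array neuron the input $R$ times the enable bit. Subtract $R$ for each digit in which its index differs from the selected column. The selected neuron then has value $R$, and all others vanish.

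In layer $\ell$, subtract $R$ for each digit in which a neuron's group index differs from the selected one. The selected group then holds the $k$ values $Rw$, and all other array neurons vanish.

In layer $\ell+1$, collect these values by summing over the neurons that occupy the same position within their groups. By (16), they can be amplified by $R_0/R$ up to layer $\ell_1$. Apply (15) to each of them. The control signals, the collected values, and the threshold constants take $O(kLQ)$ neurons per layer. ∎

### B.3 Assembling the network

**Step 1: Storage.** Reserve $L_0=O(1)$ layers for the front end and $O(1+\log W/b_*)$ layers for the back end. By (B), this leaves $L'=L-o(L)$.

For $2\le\ell\le L'-4$, let $s_\ell$ be the largest integer for which $hs_\ell$ exceeds neither $b_{L_0+\ell}$ nor the right-hand side of (14). Give each entry of $A_\ell$ the form
$$w=\sum_{i=1}^{s_\ell}v_i2^{-ih},\qquad v_i\in\{0,\dots,2^{h-1}-1\}.$$
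All other array matrices are zero. These weights are admissible, and
$$v_i\le2^h\operatorname{dist}(2^{(i-1)h}w,\mathbb Z)<v_i+\tfrac12.\tag{17}$$

Call a pair $(\ell,i)$ with $i\le s_\ell$ a *slot*, and give it its own reader with $t=(i-1)h$. There are at most $L^2\log W$ slots. All readers together use $O(L^3Q\log^3W)=o(W/\log W)$ neurons per layer. They fit beside the array, together with one neuron that carries $x$.

A slot, a column, and a row group specify a *word* of $k(h-1)$ bits. Each slot holds $n^2/k$ words.

Either alternative in (B) implies $\max_\ell c_\ell=O(L^{-1}\sum_\ell c_\ell)$. Also, $hs_\ell\le c_{L_0+\ell}$, and the ratio of these two numbers tends to $1$ uniformly outside a set of $o(L)$ layers. Consequently,
$$W^2h\sum_\ell s_\ell\sim C,\qquad\max_\ell s_\ell=o\Big(\sum_\ell s_\ell\Big).$$
We can therefore set one matrix $A_{\ell^*}$ to zero so that the layers before it and the layers after it each contain at least $S\sim\frac12\sum_\ell s_\ell$ slots. Call these two parts banks $0$ and $1$. Their readers act on disjoint array layers, separated by the zero matrix. Thus neither bank can disturb the other, whatever its control signals.

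Let $n_0=Sn^2/k$, let $\kappa$ be the largest even integer not exceeding $k(h-1)-4\log W$, and put
$$N:=2n_0\kappa-2\sim C.$$

**Step 2: Encoding.** For $p\in\mathbb Z$, let $I_p=[p\kappa-1,(p+1)\kappa-1]$, and let $I_p^+$ be its closed $1$-neighborhood. For $e\in\{0,1\}$ and $0\le p'<n_0$, store the restriction of $G$ to $I^+_{2p'+e}$ in word $p'$ of bank $e$.

For a walk, store its initial value, shifted by $2N$, in $\lceil3\log W\rceil$ bits, followed by its $\kappa+2$ increments. For a sign sequence, store its $\kappa+3$ values. In either case, the data fit into one word. The values of $G$ at the integers of the interval are fixed affine functions of the stored bits, with integer coefficients of magnitude $W^{O(1)}$.

**Step 3: Decoding.** Put $y=Nx$. If $y\in I^+_{2p'+e}$ with $0\le p'<n_0$, then
$$y+2-e\kappa=2\kappa p'+r,\qquad0\le r\le\kappa+2\le2\kappa-1.$$
By Lemma B.1, a light front end computes $p'$ and splits it by two further divisions into a slot, a column, and a group. It enables the reader of that slot and sets all other control bits of bank $e$ to zero. The earlier array layers of this bank then vanish, so Lemma B.2 applies.

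The back end recomputes $r$ and the enable bits from $x$. Reader outputs are nonnegative, and those of the enabled reader are at most $Q$. Taking minima with $Q$ times the respective enable bit, and summing over the slots, therefore selects the enabled outputs.

For such an output $o$, (17) shows that $\chi(o-2^{q+1-h}v+1)=1_{v_i\ge v}$ for every integer $v$. The bits of the word are integer combinations of $W^{o(1)}$ such indicators. Multiply these bits by the hat functions $\rho(1-|r-i|)$, $0\le i\le\kappa+2$, and take the integer combinations from Step 2. This light computation gives a function $G_e$ that equals $G(y)$ on all intervals stored in bank $e$. Its values elsewhere are irrelevant.

**Step 4: Joining the banks.** The distance from $y$ to $\bigcup_{p\equiv e\ (2)}I_p$ is
$$d_e(y)=\rho\Big(\operatorname{dist}\big(y+1+(\tfrac32-e)\kappa,\ 2\kappa\mathbb Z\big)-\frac\kappa2\Big),$$
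which is light by Lemma B.1. For every $y\in[0,N]$,
$$G(y)=\max_{e\in\{0,1\}}\min\{G_e,\ 2N(1-2d_e(y))\}.\tag{18}$$
To see this, note that if $d_e(y)<1$, then $y$ lies in an interval stored in bank $e$, so $G_e=G(y)$. If $d_e(y)\ge1$, the minimum is at most $-2N\le G(y)$. Finally, $d_e(y)=0$ for at least one $e$, and for that $e$ the minimum equals $G(y)$.

Thus (18) realizes $G(Nx)$. For the scaled version, take $s=3\lceil\log N\rceil$ and $\lambda=2^{-s}\lfloor2^s/N\rfloor$. Multiplication by $\lfloor2^s/N\rfloor$ is light. Multiplication by $2^{-s}$, applied to positive and negative parts, takes $O(1+s/b_*)$ layers, which were reserved in Step 1. All weights are admissible and have magnitude at most $2^a$. ∎

## References

[1] W. Ou, P. Schenkel, and H. Bölcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.

[2] W. Ou and H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

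[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.

[4] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10, 1998.

[5] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

[6] Z. Shen, H. Yang, and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* 157, 2022.

[7] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

[8] B. Li, Z. Shen, H. Yang, and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.

[9] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

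[10] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[11] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9, 1993.

[12] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.

[13] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[14] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[15] O. B. Lupanov. On a method of circuit synthesis. *Izv. VUZ Radiofizika* 1, 1958.

[16] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[17] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
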